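# No Oracle Required: When Collider Regression Provably Benefits From Data Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collider $Y\to X_1\leftarrow X_2$ forces the regression function of a centred response to have zero conditional mean given $X_2$. Bouabid, Fawkes and Sejdinovic (2023) proved that projecting kernel ridge regression onto this constraint lowers its risk. Their lower bound is at most of order $1/n$, and it concerns an exact projection that depends on the unknown law of $X_1$ given $X_2$. We remove this oracle. Under the same hypotheses, an explicit leave-one-out correction strictly improves on kernel ridge regression for every sample size $n\ge2$ and every ridge. It needs no unlabelled data, no well-specified model and no regularity of the unknown conditional law. Its benefit scales with an effective dimension, and for Sobolev kernels it exceeds the earlier oracle bound by a power of $n$. On a finite collider, we determine the largest asymptotic benefit that any estimator can guarantee and show that the correction attains it.

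## 1 Introduction

Causal graphs carry information that is useful even when the only goal is prediction. Besides indicating which covariates matter, they impose independences that the regression function has to respect. It is natural to ask how much accuracy such knowledge is worth to a learner who has a finite sample and little else.

Colliders are the basic case. Suppose a sensor reading $X_1$ responds both to a signal $Y$ and to an unrelated ambient condition $X_2$. A good predictor of $Y$ uses both covariates, but its average prediction should not vary with $X_2$. Bouabid et al. (2023) enforce this with a projection $P$. Their main theorem states that $P\hat f$ has strictly smaller expected risk than the kernel ridge regressor $\hat f$.

That theorem leaves two questions open. First, $P$ is defined by the law of $X_1$ given $X_2$, which the graph does not provide. Estimating $P$ introduces an error that can outweigh the benefit, and we will see that the usual plug-in procedure can do worse than $\hat f$. Second, the guaranteed benefit never exceeds the noise level divided by $n$. This is the value of knowing one scalar parameter, although a collider removes a whole function of $X_2$ from the problem.

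We answer both questions with one estimator. It subtracts from $\hat f$ a smoothed average of leave-one-out predictions, adjusted so that exchanging a training point with the test point cancels every cross term of uncertain sign. This gives an exact formula for the change in risk. From it we obtain a strict finite-sample benefit governed by an effective dimension (Theorem 3.3). The same analysis gives a bound for the exact projection that contains the theorem of Bouabid et al.

We then ask how much of the oracle's benefit can be recovered. With $n$ labelled points among $N$, and a proportion $\eta$ of the variance of $Y$ due to noise, the answer on a finite collider is asymptotically the fraction
$$\frac{N\eta}{N\eta+n(1-\eta)}.$$
Our estimator attains this fraction, and no estimator guarantees more (Theorem 4.1).

## 2 Background

**Regression notation.** Let $X=(X_1,X_2)$ take values in $\mathcal X=\mathcal X_1\times\mathcal X_2\subseteq\mathbb R^{d_1}\times\mathbb R^{d_2}$. As in Bouabid et al. (2023), $Y$ is independent of $X_2$, with $\mathbb E[Y]=0$ and $v=\mathbb E[Y^2]<\infty$. We observe $n$ labelled pairs $(X^{(j)},Y^{(j)})$ and $N-n\geq0$ unlabelled points $X^{(n+1)},\dots,X^{(N)}$, all drawn independently.

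Unmarked norms and inner products are those of $L^2(X)$. With $f^*(x)=\mathbb E[Y|X=x]$, the generalisation gap between two predictors is
$$\Delta(h,h')=\|h-f^*\|^2-\|h'-f^*\|^2 .$$

**Kernel ridge regression.** Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, and suppose $M=\sup_xk(x,x)<\infty$. Its integral operator $T$ on $L^2(X)$ is positive, with trace at most $M$. For $\lambda>0$, put
$$S=\sum_{j\le n}k_{X^{(j)}}\otimes k_{X^{(j)}},\qquad R=(S+\lambda)^{-1},$$
$$\hat f=\sum_{j\le n}Y^{(j)}Rk_{X^{(j)}}=\mathbf y^\top(\mathbf K+\lambda\mathbf I)^{-1}\mathbf k_{\mathbf x}.$$
Here $\mathbf K$ is the Gram matrix and $\mathbf k_{\mathbf x}=(k_{X^{(j)}})_{j\le n}$. We abbreviate $\delta=M/\lambda$ and $\rho=(\lambda+M)/n$.

**The oracle guarantee.** Let $Eh=\mathbb E[h(X)|X_2]$ and $P=\mathrm{Id}-E$. The collider gives $Ef^*=0$, so $\Delta(h,Ph)=\|Eh\|^2$. Theorem 4.2 of Bouabid et al. (2023) states that if $\operatorname{Var}(Y|X)\ge\eta>0$, then
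$$\mathbb E[\Delta(\hat f,P\hat f)]\ \ge\ \frac{\eta\, n\operatorname{Tr}(ET^2)}{(nM+\lambda)^2}.\tag{1}$$
They express $\operatorname{Tr}(ET^2)=\mathbb E\|Ek_X\|^2$ through a conditional mean embedding. Since this trace is at most $M^2$, the right side of (1) is at most $\eta/n$.

## 3 Collider Regression Without the Projection

This section constructs the estimator and states its guarantees. The proofs are in Appendix B.

### 3.1 Setup

We replace $E$ by averaging against a kernel chosen by the user. Let $w(x,x')$ be bounded, measurable and symmetric, and let it depend only on $(x_2,x_2')$. Put $Wg=\mathbb E[w(\cdot,X)g(X)]$. We call $w$ a *smoother with constant $\kappa$* if
$$0\preceq W\preceq\mathrm{Id},\qquad\sup_x\|w(\cdot,x)\|^2\le\kappa.\tag{2}$$
These conditions involve only the marginal law of $X_2$. The Gaussian kernel $e^{-|x_2-x_2'|^2}$ satisfies them with $\kappa=1$ for every law. Because $W=WE$, the collider implies
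$$Wf^*=0.\tag{3}$$

### 3.2 Respecting the collider with leave-one-out fits

The empirical version of $W\hat f$ evaluates $\hat f$ at its own training points. The resulting dependence can affect the risk at the same order as the benefit we seek. We cancel it as follows.

For $j\le n$, let $h_j$ and $R_j$ be $\hat f$ and $R$ computed without the $j$th pair, with the same $\lambda$. Define $c_j(x,x')=\langle k_x,R_jk_{x'}\rangle_{\mathcal H}$ and
$$\alpha_j(x)=\frac{c_j(x,X^{(j)})}{1+c_j(X^{(j)},X^{(j)})},\qquad\beta_j(x)=\frac{c_j(x,X^{(j)})}{1+c_j(x,x)}.$$
The Sherman–Morrison formula gives
$$\alpha_j=Rk_{X^{(j)}},\qquad\hat f=h_j+\big(Y^{(j)}-h_j(X^{(j)})\big)\alpha_j.\tag{4}$$
Thus $\alpha_j(x)$ is the influence of the $j$th label on the prediction at $x$, and $\beta_j(x)$ is the same influence with the two points exchanged. For $j>n$, set $h_j=\hat f$ and $\alpha_j=\beta_j=0$. For a step size $t$, our estimator is
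$$\boxed{\ \tilde f_t=\hat f-tu,\qquad u(x)=\frac1N\sum_{j=1}^Nw(x,X^{(j)})\,\frac{h_j(X^{(j)})+\beta_j(x)h_j(x)}{1-\alpha_j(x)\beta_j(x)}.\ }\tag{5}$$

**Proposition 3.1.** *For every smoother and every $t\in\mathbb R$,*
$$\mathbb E[\Delta(\hat f,\tilde f_t)]=2tA-t^2\,\mathbb E\|u\|^2,\qquad\text{where}\quad A=\frac1N\sum_{j=1}^N\mathbb E\langle h_j,Wh_j\rangle\ge0.$$

The quantity $A$ is the oracle benefit $\langle h,Eh\rangle$ of the fits $h_j$, with $W$ in place of $E$. The identity has no remainder, however poorly $\hat f$ approximates $f^*$.

No refitting is needed. Block matrix inversion gives the following procedure, which costs $O(n^2+N)$ per test point after training.

> **Algorithm 1.** Evaluating $\tilde f_t(x)$
> 1. Compute once $\mathbf G=(\mathbf K+\lambda\mathbf I)^{-1}$ and $e_j=(\mathbf G\mathbf y)_j/\mathbf G_{jj}$.
> 2. Let $\boldsymbol\alpha=\mathbf G\mathbf k_{\mathbf x}(x)$ and $q=\lambda+k(x,x)-\mathbf k_{\mathbf x}(x)^\top\boldsymbol\alpha$.
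> 3. For $j\le n$, take $\beta_j=\alpha_j/(q\mathbf G_{jj}+\alpha_j^2)$, $\ h_j(X^{(j)})=Y^{(j)}-e_j$ and $h_j(x)=\hat f(x)-\alpha_je_j$.
> 4. Return (5).

### 3.3 Theoretical guarantees

For a bounded positive operator $W$ on $L^2(X)$, define
$$\Gamma(W)=\sup_{0<\theta<1}\operatorname{Tr}\big(W\varphi_{n,\theta}(T)\big),\qquad\varphi_{n,\theta}(\nu)=\frac{n\nu^2}{(n-1)^2\nu^2/\theta+(\lambda+M)^2/(1-\theta)}.$$
We do not assume that $W$ and $T$ commute. Different choices of $\theta$ recover the expression in (1) and an effective dimension divided by $n$.

**Proposition 3.2.** *We have*
$$\Gamma(W)\ge\max\left\{\frac{n\operatorname{Tr}(WT^2)}{(nM+\lambda)^2},\ \frac{\operatorname{Tr}\big(WT^2(T^2+\rho^2)^{-1}\big)}{2n}\right\}.\tag{6}$$
*If $W$ has kernel $\sum_a\psi_a(x)\psi_a(x')$ for finitely many $\psi_a\in\mathcal H$, then for every $\theta\in(0,1)$,*
$$\Gamma(W)\ge\frac\theta n\sum_a\left(\|\psi_a\|^2-\frac\rho2\sqrt{\frac{\theta}{1-\theta}}\,\|\psi_a\|_{\mathcal H}^2\right).\tag{7}$$

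The main theorem uses the constants
$$\varepsilon_\delta=\tfrac{\sqrt\delta}2\big(1+\tfrac{\sqrt\delta}2\big)(1+\delta),\qquad C_\delta=(1+\delta)(1+2\varepsilon_\delta).$$
We have $C_\delta\le8$ when $\lambda\ge M$, and $C_\delta\to1$ as $\lambda/M\to\infty$.

**Theorem 3.3.** *Suppose $M<\infty$ and $\operatorname{Var}(Y|X)\ge\eta>0$. Let $n\ge1$, $N\ge\max(n,2)$ and $\lambda>0$.*

*(a) Let $w$ be a smoother with constant $\kappa$ and $\Gamma(W)>0$, and put*
$$t_*=\left(1+C_\delta\sqrt{\frac{\kappa v}{(N-1)\,\eta\,\Gamma(W)}}\right)^{-2}.$$
*Then for every $0<t\le t_*$,*
$$\mathbb E[\Delta(\hat f,\tilde f_t)]\ \ge\ tA\ \ge\ t\Big(1-\frac1N\Big)\eta\,\Gamma(W)\ >\ 0.$$

*(b) The exact projection satisfies $\mathbb E[\Delta(\hat f,P\hat f)]\ge\eta\,\Gamma(E)$.*

By (6), part (b) implies (1) for every $n$ and $\lambda$, with no loss in the constant.

Part (a) dispenses with the oracle. The Gaussian kernel is integrally strictly positive definite, so for this smoother $\operatorname{Ker}W=\operatorname{Ker}E$. Then $\Gamma(W)>0$ exactly when $ET\ne0$. Hence, *whenever (1) certifies a strict benefit for the oracle, the estimator (5) with a small enough step has a strict benefit too*, even with $N=n\ge2$. Unlabelled data allow longer steps, and $t_*\to1$ as $N\to\infty$.

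### 3.4 Rates for Sobolev kernels

A smoother with many features makes the benefit much larger than $1/n$, and gives an explicit step size. Let $\mathcal X_2=[0,1]^d$, and suppose that for some $s,L>0$ and all $a\in\mathbb Z^d$,
$$\|\cos(2\pi a\cdot x_2)\|_{\mathcal H}^2+\|\sin(2\pi a\cdot x_2)\|_{\mathcal H}^2\le L\max(1,|a|_\infty)^{2s}.\tag{8}$$
This holds for the product kernels $k=(r(x_1,x_1')+1)\,\ell(x_2,x_2')$ of Bouabid et al. when $\ell$ is a Matérn kernel with RKHS $H^s([0,1]^d)$. Indeed $k-\ell$ is then a kernel, so $\|g\|_{\mathcal H}\le\|g\|_{\mathcal H_\ell}$.

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that (8) holds, that $L\rho\le1$, and that $X_2$ has a density bounded by $\Lambda$. Take*
$$J=\lfloor(L\rho)^{-1/(2s)}\rfloor,\qquad w(x,x')=\frac1\Lambda\sum_{|a|_\infty\le J}\cos\big(2\pi a\cdot(x_2-x_2')\big).$$
*Then for every $0<t\le\big(1+C_\delta\sqrt{8nv/(N\eta)}\big)^{-2}$,*
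$$\mathbb E[\Delta(\hat f,\tilde f_t)]\ge\frac{t\,\eta}{8\Lambda n}\left(\frac{n}{L(\lambda+M)}\right)^{d/(2s)}.$$
*The exact projection satisfies the same bound with $t=1$.*

For $\lambda\ge M$, the largest permitted step is bounded below in terms of $\eta/v$ alone. Nothing is assumed about how the law of $X_1$ varies with $X_2$. At the usual tuning $\lambda\asymp n^{d/(2s+d)}$, the benefit is at least of order $n^{-2s/(2s+d)}$. This exceeds (1) by a factor of order at least $n^{d/(2s+d)}$.

This order cannot be improved. Take $k=(1+x_1^\top x_1')\ell$ with $|x_1|\le1$ and $\ell$ as above, and suppose $f^*\in\mathcal H$ and $\operatorname{Var}(Y|X)\le\sigma^2$. Theorem 1 of Mourtada and Rosasco (2022) gives
$$\mathbb E\|\hat f-f^*\|^2\le(1+\delta)^2\frac\lambda n\|f^*\|_{\mathcal H}^2+(1+\delta)\frac{\sigma^2}n\operatorname{Tr}\big(T(T+\lambda/n)^{-1}\big).$$
Here $T$ is a sum of $d_1+1$ operators, each obtained by multiplying the integral operator of $\ell$ on both sides by a contraction. Its eigenvalues therefore have the Sobolev decay $O(i^{-2s/d})$, and the right side is $O(n^{-2s/(2s+d)})$. No gap can exceed the excess risk of $\hat f$. With the largest step in the corollary, we conclude that
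$$\mathbb E[\Delta(\hat f,\tilde f_t)]\asymp\mathbb E[\Delta(\hat f,P\hat f)]\asymp\mathbb E\|\hat f-f^*\|^2\asymp n^{-2s/(2s+d)}.$$
In this example the correction removes a constant fraction of the whole excess risk. The example also shows that the rate $\Theta(1/n)$, asserted in the discussion of Theorem 4.2 of Bouabid et al., does not hold for all well-specified problems.

## 4 The Price of an Unknown Projection

We now show that a shrinkage factor like $t_*$ is unavoidable, and find its best value in a finite model.

Fix an integer $D\ge1$ and $\eta\in(0,1)$. Let $\mathcal P_\eta$ be the set of laws under which $X_2$ is uniform on $\{1,\dots,D\}$, $Y$ is uniform on $\{\pm1\}$ and independent of $X_2$, $X_1\in\{\pm1\}$, and $\operatorname{Var}(Y|X)\ge\eta$. Take
$$k(x,x')=(1+x_1x_1')\mathbf 1\{x_2=x_2'\},\qquad w(x,x')=D\,\mathbf 1\{x_2=x_2'\}.$$
Let $\hat P\hat f$ be the plug-in estimator, which subtracts from $\hat f(x)$ the average of $\hat f$ over those of the $N$ points whose second coordinate is $x_2$. This is Algorithm 1 of Bouabid et al. with least squares as its second regression.

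**Theorem 4.1.** *Let $n\to\infty$ with $N/n\to\tau\in[1,\infty)$, $\lambda\to\infty$ and $\lambda=o(\sqrt n)$. Put $t_0=\tau\eta/(\tau\eta+1-\eta)$.*

*(a) With the supremum taken over all estimators based on the labelled and unlabelled data,*
$$n\,\sup_{\tilde f}\,\inf_{\mathcal P_\eta}\mathbb E[\Delta(\hat f,\tilde f)]\longrightarrow t_0D\eta,$$
*and $\tilde f_{t_0}$ attains this limit.*

*(b) The oracle satisfies $n\inf_{\mathcal P_\eta}\mathbb E[\Delta(\hat f,P\hat f)]\to D\eta$.*

*(c) The plug-in satisfies $\limsup n\inf_{\mathcal P_\eta}\mathbb E[\Delta(\hat f,\hat P\hat f)]\le D\big(\eta-(1-\eta)/\tau\big)$.*

Without unlabelled data, exactly the fraction $\eta$ of the oracle benefit is recoverable. The plug-in falls short of the optimum for every $\tau$, and it can be worse than $\hat f$ when $\eta<1/(1+\tau)$.

In this model $\kappa=D$, $v=1$ and $\Gamma(W)\ge(1-o(1))D/n$. Therefore
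$$\liminf t_*\ge\big(1+(\tau\eta)^{-1/2}\big)^{-2}\ge t_0/4.$$
So the general bound of Theorem 3.3(a) is asymptotically within a factor of four of what any estimator can guarantee here, for all $D$, $\eta$ and $\tau$.

## 5 Extension to a More General DAG

Now let $X=(X_1,X_2,X_3)$, and suppose the graph only says that $Y$ and $X_2$ are independent given $X_3$. We keep $v=\mathbb E[Y^2]$ but do not assume $\mathbb E[Y]=0$.

**Proposition 5.1.** *Let $w$ be a bounded measurable symmetric kernel in the variables $(x_2,x_3)$ that satisfies (2) and $\mathbb E[w(x,X)|X_3]=0$ for every $x$. Then Proposition 3.1 and Theorem 3.3(a) remain true.*

*Proof.* Their proofs use the graph and the centring of $Y$ only through (3). Here
$$Wf^*(x)=\mathbb E[w(x,X)Y]=\mathbb E\big[\mathbb E[w(x,X)|X_3]\,\mathbb E[Y|X_3]\big]=0.\qquad\square$$

Such a kernel can be built by centring when the law of $X_2$ given $X_3$ is known, as in a randomised design. There is then no need to estimate $\mathbb E[Y|X_3]$. Taking $X_3$ constant covers a simple collider in which $Y$ has unknown mean and $X_2$ has a known law.

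## 6 Discussion and Related Work

**Strict benefits of projection.** The closest work is Bouabid et al. (2023), to whom the setting, the projection and the bound (1) are due. Their proof adapts that of Elesedy (2021) for group invariance. Gains from invariant kernels were quantified further by Mei et al. (2021), Bietti et al. (2021) and Tahmasebi and Jegelka (2023). For invariance, the group determines the projection, so there is nothing to estimate. Rates for estimating conditional expectation operators are available under smoothness assumptions (Li et al., 2022), but an error bound alone does not determine the sign of the gap. We know of no earlier finite-sample guarantee of strict benefit for collider regression with an unknown projection.

**Shrinkage and auxiliary information.** Balancing a linear gain against a quadratic cost follows Stein (1981), and Brown (1990) showed that knowledge of the covariate law can make least squares inadmissible. The asymptotic value of extra moment conditions is classical (Qin and Lawless, 1994; Hellerstein and Imbens, 1999), and that of unlabelled data was studied by Zhang et al. (2019). Theorem 4.1 is an efficiency calculation in this tradition, with $t_0$ as a control-variate coefficient. The main new ingredient here is the correction (5), whose exact risk identity gives a guarantee in finite samples and under misspecification.

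**Proof techniques.** Treating the test point as exchangeable with the sample is central to Forster and Warmuth (2002) and Mourtada and Rosasco (2022). Bounding covariances of leave-one-out terms by stability comes from the analysis of cross-validation (Kale et al., 2011). Lemma A.3 combines a Cramér–Rao type inequality with a variational bound of the kind used for Gaussian process learning curves (see Sollich and Halees, 2002).

**Limitations.** The guarantees are in expectation, and the exact constant is established only in the model of Section 4. The constant $C_\delta$ deteriorates when $\lambda\ll M$. Sections 3 and 4 treat $\mathbb E[Y]=0$ as known, as does the projection $P$.

Choosing a safe step requires a lower bound on $t_*$. In Corollary 3.4, bounds on $\eta/v$ and $\Lambda$ suffice. If these are unavailable and $\lambda\ge M$, one can use the kernel $\Lambda w$ with step $1/\log n$, neither of which depends on the distribution. For large $n$, the corollary with $t=\Lambda/\log n$ gives the same rate up to a logarithm.

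## 7 Conclusion

The benefit of a collider does not depend on access to the exact projection. A closed-form correction obtains a strict benefit from the training sample alone, at a rate set by an effective dimension, and with the optimal constant on a finite collider. Our construction uses the rank-one update of ridge regression. Whether an analogous identity exists for other losses or for tree ensembles remains open.

## References

- Bietti, A., Venturi, L. and Bruna, J. (2021). On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.
- Bouabid, S., Fawkes, J. and Sejdinovic, D. (2023). Returning the favour: when regression benefits from probabilistic causal knowledge. *ICML*. arXiv:2301.11214.
- Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18.
- Elesedy, B. (2021). Provably strict generalisation benefit for invariance in kernel methods. *NeurIPS*. arXiv:2106.02346.
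- Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.* 64.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Hellerstein, J. K. and Imbens, G. W. (1999). Imposing moment restrictions from auxiliary data by weighting. *Rev. Econ. Stat.* 81.
- Kale, S., Kumar, R. and Vassilvitskii, S. (2011). Cross-validation and mean-square stability. *Innovations in Computer Science*.
- Li, Z., Meunier, D., Mollenhauer, M. and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. arXiv:2208.01711.
- Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Learning with invariances in random features and kernel models. *COLT*.
- Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *C. R. Math.* 360. arXiv:2203.08564.
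- Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* 22.
- Sollich, P. and Halees, A. (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Comput.* 14.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Tahmasebi, B. and Jegelka, S. (2023). The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.
- Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. *Ann. Statist.* 47.

## A Notation and Useful Results

### A.1 Notation

For a random function $g$, write $\|g\|_\Omega=(\mathbb E\|g\|^2)^{1/2}$. Let $\iota:\mathcal H\to L^2(X)$ be the inclusion, so that $T=\iota\iota^*$ and $\Sigma:=\mathbb E[k_X\otimes k_X]=\iota^*\iota$. Put $\pi_j=\beta_j/(1-\alpha_j\beta_j)$.

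Let $(X^{(0)},Y^{(0)})$ be an independent test pair, with residual $\hat e=Y^{(0)}-\hat f(X^{(0)})$. When $j\le n$ is fixed, we write $\alpha,\beta,\pi$ for the values of $\alpha_j,\beta_j,\pi_j$ at $X^{(0)}$, and set
$$H_i=h_j(X^{(i)}),\qquad e_i=Y^{(i)}-H_i\qquad(i=0,j).$$
By (4), $\hat e=e_0-\alpha e_j$.

The *swap* exchanges observations $0$ and $j$. It preserves the joint law and the function $h_j$. It interchanges $\alpha$ with $\beta$, $H_0$ with $H_j$, and $e_0$ with $e_j$.

### A.2 Useful results

**Lemma A.1.** *For every sample size $n$:*

1. *$\sum_j\alpha_j(x)^2\le\delta/4$, $\ 1-\alpha_j(x)\beta_j(x)\ge(1+\delta)^{-1}$ and $|\pi_j(x)|\le(1+\delta)|\alpha_j(x)|$ for all $x$.*
2. *Both $\mathbb E[\hat e^2]$ and $\|\hat f\|_\Omega^2$ are at most $(1+\delta)^2v$.*
3. *$\sum_{j\le n}\|\hat f-h_j\|_\Omega^2\le\varepsilon_\delta^2(1+\delta)^2v$.*

*Proof.* (1) By (4), $\sum_j\alpha_j(x)^2=\langle k_x,RSRk_x\rangle_{\mathcal H}\le M/(4\lambda)$. Let $c_{00},c_{0j},c_{jj}$ be the entries of the Gram matrix of $c_j$ at $x$ and $X^{(j)}$. Then $c_{00},c_{jj}\in[0,\delta]$, and by Cauchy–Schwarz
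$$m:=(1+c_{00})(1+c_{jj})-c_{0j}^2\ge1+c_{jj}.$$
The other two claims follow from
$$1-\alpha_j\beta_j=\frac m{(1+c_{00})(1+c_{jj})},\qquad\pi_j=\alpha_j\frac{(1+c_{jj})^2}m.$$

(2) Let $\mathbf K_+$ and $\mathbf y_+$ be the Gram matrix and labels of observations $0,\dots,n$. Put $\mathbf Q=\lambda(\mathbf K_++\lambda\mathbf I)^{-1}$, with diagonal part $\mathbf D$. Then $0\preceq\mathbf Q\preceq\mathbf I$ and $(1+\delta)^{-1}\le\mathbf Q_{ii}\le1$. The vector of leave-one-out residuals is $\mathbf D^{-1}\mathbf Q\mathbf y_+$, so the vector of leave-one-out predictions is
$$(\mathbf I-\mathbf Q)\mathbf y_+-(\mathbf D^{-1}-\mathbf I)\mathbf Q\mathbf y_+.$$
Both have Euclidean norm at most $(1+\delta)|\mathbf y_+|$. Each has exchangeable coordinates, and their coordinates of index $0$ are $\hat e$ and $\hat f(X^{(0)})$. Taking expected squared norms proves the claim.

(3) For fixed $j$,
$$(\hat f-h_j)(X^{(0)})=\alpha e_j=\frac{\alpha(e_j-\beta e_0)}{1-\alpha\beta}+\alpha\pi\hat e.$$
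The first term on the right is the image of $\pi\hat e$ under the swap, and $|\alpha|\le\sqrt\delta/2$. By Minkowski's inequality,
$$\|\hat f-h_j\|_\Omega^2\le(1+\sqrt\delta/2)^2\,\mathbb E\big[\pi_j(X^{(0)})^2\hat e^2\big].$$
Sum over $j$, and use $\sum_j\pi_j^2\le(1+\delta)^2\delta/4$ together with part 2. $\square$

By part 1, $u$ is linear in the labels with bounded coefficients. All expectations below are therefore finite.

**Lemma A.2.** *For deterministic $g\in L^2(X)$, let $\xi(g)=N^{-1}\sum_{j\le N}\xi_j$, where*
$$\xi_j=w(\cdot,X^{(j)})\,(h_j-g)(X^{(j)})-W(h_j-g).$$
*Then $u=\bar u+\xi(0)+\zeta$, where $\bar u=N^{-1}\sum_jWh_j$, and*
$$\|\bar u\|_\Omega^2\le A,\qquad\|\zeta\|_\Omega^2\le\frac\kappa N\varepsilon_\delta^2(1+\delta)^2v,$$
$$\|\xi(g)\|_\Omega^2\le\frac\kappa N\Big(\max_j\|h_j-g\|_\Omega^2+\varepsilon_\delta^2(1+\delta)^2v\Big).$$

*Proof.* The bound on $\bar u$ follows from convexity and $W^2\preceq W$.

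Since $(1-\alpha_j\beta_j)^{-1}=1+\alpha_j\pi_j$, the decomposition holds with
$$\zeta(x)=\frac1N\sum_{j\le n}\pi_j(x)\,w(x,X^{(j)})\big[h_j(x)+\alpha_j(x)h_j(X^{(j)})\big].$$
For fixed $j\le n$, the objects $h_j$, $X^{(0)}$ and $X^{(j)}$ are independent. Integrating first over the point at which $h_j$ is not evaluated gives
$$\mathbb E\big[w(X^{(0)},X^{(j)})^2H_i^2\big]\le\kappa\|h_j\|_\Omega^2\le\kappa(1+\delta)^2v\qquad(i=0,j).$$
Cauchy–Schwarz in $j$ and Lemma A.1(1) now yield
$$\|\zeta\|_\Omega^2\le\frac1{N^2}\cdot\frac{(1+\delta)^2\delta}4\cdot n\Big(1+\frac{\sqrt\delta}2\Big)^2\kappa(1+\delta)^2v,$$
which gives the stated bound because $n\le N$.

Each $\xi_j$ is centred given all observations except the $j$th, and $\|\xi_j\|_\Omega^2\le\kappa\|h_j-g\|_\Omega^2$. If $l>n$ and $j\ne l$, then $\xi_j$ does not involve $X^{(l)}$, so $\mathbb E\langle\xi_j,\xi_l\rangle=0$.

For distinct $j,l\le n$, let $h_{jl}$ be the fit that omits both pairs, and let $\xi_j^l$ be $\xi_j$ with $h_{jl}$ in place of $h_j$. It does not involve observation $l$, and it is still centred in observation $j$. Hence $\langle\xi_j^l,\xi_l\rangle$, $\langle\xi_j,\xi_l^j\rangle$ and $\langle\xi_j^l,\xi_l^j\rangle$ all have mean zero. It follows that
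$$\mathbb E\langle\xi_j,\xi_l\rangle=\mathbb E\langle\xi_j-\xi_j^l,\xi_l-\xi_l^j\rangle\le\kappa\|h_j-h_{jl}\|_\Omega^2\le\frac{\kappa\,\varepsilon_\delta^2(1+\delta)^2v}{n-1}.$$
The last step uses symmetry and Lemma A.1(3) for $n-1$ samples. Summing the $N$ diagonal terms and these $n(n-1)$ cross terms completes the proof. $\square$

**Lemma A.3.** *For $n\ge1$ and $\theta\in(0,1)$,*
$$\mathbb E[RSR]\succeq n\Sigma\left(\frac{(n-1)^2\Sigma^2}\theta+\frac{(\lambda+M)^2}{1-\theta}\right)^{-1}.$$

*Proof.* Suppose first that $\mathcal H$ is finite-dimensional and $\Sigma$ is invertible. Put $B=\mathbb E[S]=n\Sigma$ and $F=\mathbb E[SR]$. The operator $F$ is symmetric and $F\preceq\mathrm{Id}$. Expanding $\mathbb E[(R-B^{-1}F)^*S(R-B^{-1}F)]\succeq0$ gives
$$\mathbb E[RSR]\succeq FB^{-1}F.\tag{9}$$

Next we bound $F$ from below. Let $g\in\mathcal H$ have vector of sample values $\mathbf g$. For every $\mathbf a\in\mathbb R^n$,
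$$\langle g,SRg\rangle_{\mathcal H}=\mathbf g^\top(\mathbf K+\lambda\mathbf I)^{-1}\mathbf g\ge2\mathbf a^\top\mathbf g-\mathbf a^\top(\mathbf K+\lambda\mathbf I)\mathbf a.$$
Take $a_i=g'(X^{(i)})$ with $g'\in\mathcal H$. In the last quadratic form, the off-diagonal terms have total expectation $n(n-1)\|\Sigma g'\|_{\mathcal H}^2$, and the diagonal terms contribute at most $(\lambda+M)\langle g',Bg'\rangle_{\mathcal H}$. With $V=(n-1)\Sigma+\lambda+M$, this gives
$$\langle g,Fg\rangle_{\mathcal H}\ge2\langle g',Bg\rangle_{\mathcal H}-\langle g',BVg'\rangle_{\mathcal H}.$$
The choice $g'=V^{-1}g$ shows that $F\succeq BV^{-1}$. Together with $F\preceq\mathrm{Id}$, this implies
$$F^{-1}=(1-1/n)\,\mathrm{Id}+U,\qquad0\preceq U\preceq(\lambda+M)B^{-1}.$$

The spectrum of $B^{1/2}UB^{1/2}$ lies in $[0,\lambda+M]$. Squaring this operator shows that $UBU\preceq(\lambda+M)^2B^{-1}$. The inequality $|a+b|^2\le|a|^2/\theta+|b|^2/(1-\theta)$ then gives
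$$F^{-1}BF^{-1}\preceq\frac{(1-1/n)^2}\theta B+\frac{(\lambda+M)^2}{1-\theta}B^{-1}.$$
Inverting and using (9) proves the claim in this case.

In general, $k_X$ lies almost surely in the closed span of the eigenvectors of $\Sigma$ with positive eigenvalue. Apply the finite-dimensional result to the projection of $k_X$ onto the first $p$ of them, whose squared norm is still at most $M$. As $p$ grows, the corresponding operators $S$ converge in norm almost surely. Since $RSR\preceq(4\lambda)^{-1}\mathrm{Id}$, dominated convergence completes the proof. $\square$

**Lemma A.4** (van Trees inequality; Gill and Levit, 1995). *Consider strictly positive laws on a finite set that are continuously differentiable in a parameter $\vartheta$ on a compact interval, with Fisher information $I(\vartheta)$. Let $\vartheta$ have a $C^1$ prior density that vanishes at the endpoints and has finite Fisher information $I_0$. For every $C^1$ function $\psi$ and every estimator $\hat\psi$,*
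$$\mathbb E\big[(\hat\psi-\psi(\vartheta))^2\big]\ge\frac{(\mathbb E[\psi'(\vartheta)])^2}{\mathbb E[I(\vartheta)]+I_0}.$$

## B Supporting Proofs

### B.1 Proof of Proposition 3.1

Expanding the squared test error gives
$$\mathbb E[\Delta(\hat f,\tilde f_t)]=-2t\,\mathbb E[\hat e\,u(X^{(0)})]-t^2\|u\|_\Omega^2.$$
Write $u=N^{-1}\sum_ju_j$ as in (5). It suffices to show that $\mathbb E[\hat e\,u_j(X^{(0)})]=-\mathbb E\langle h_j,Wh_j\rangle$ for each $j$.

For $j>n$, independence shows that the left side equals $\mathbb E\langle f^*-\hat f,W\hat f\rangle$, and (3) gives the claim.

For $j\le n$, put $w_{0j}=w(X^{(0)},X^{(j)})$. Then
$$\hat e\,u_j(X^{(0)})=w_{0j}\,\frac{(e_0-\alpha e_j)(H_j+\beta H_0)}{1-\alpha\beta}.$$
The swap fixes $w_{0j}$ and the denominator. Adding the numerator to its image under the swap gives
$$(e_0-\alpha e_j)(H_j+\beta H_0)+(e_j-\beta e_0)(H_0+\alpha H_j)=(1-\alpha\beta)(e_0H_j+e_jH_0).$$
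Consequently,
$$\mathbb E[\hat e\,u_j(X^{(0)})]=\tfrac12\mathbb E\big[w_{0j}(e_0H_j+e_jH_0)\big]=\mathbb E[w_{0j}e_0H_j]=\mathbb E\langle f^*-h_j,Wh_j\rangle.$$
The last equality holds because $h_j$ and observations $0$ and $j$ are independent. Applying (3) finishes the proof. $\square$

### B.2 Proof of Proposition 3.2

For the first bound in (6), use $\nu\le M$ in the denominator of $\varphi_{n,\theta}$, and then the identity $\inf_\theta\{a^2/\theta+b^2/(1-\theta)\}=(a+b)^2$ with $a=(n-1)M$ and $b=\lambda+M$.

With $\rho_\theta=\rho\sqrt{\theta/(1-\theta)}$, we also have
$$\varphi_{n,\theta}(\nu)\ge\frac\theta n\cdot\frac{\nu^2}{\nu^2+\rho_\theta^2}.$$
Taking $\theta=1/2$ gives the second bound in (6).

For (7), note that $\operatorname{Tr}(W\varphi_{n,\theta}(T))=\sum_a\langle\psi_a,\Sigma\varphi_{n,\theta}(\Sigma)\psi_a\rangle_{\mathcal H}$. Now use $\nu^3/(\nu^2+\rho_\theta^2)\ge\nu-\rho_\theta/2$ and $\langle\psi_a,\Sigma\psi_a\rangle_{\mathcal H}=\|\psi_a\|^2$. $\square$

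### B.3 Proof of Theorem 3.3

Given the covariates, the labels in $\hat f=\sum_jY^{(j)}\alpha_j$ are independent, with variances at least $\eta$. For every bounded $W\succeq0$ and every $\theta$, Lemma A.3 therefore gives
$$\mathbb E\langle\hat f,W\hat f\rangle\ge\eta\,\mathbb E\sum_j\langle\alpha_j,W\alpha_j\rangle=\eta\operatorname{Tr}\big(W\iota\,\mathbb E[RSR]\,\iota^*\big)\ge\eta\operatorname{Tr}\big(W\varphi_{n,\theta}(T)\big).\tag{10}$$
Taking $W=E$ and the supremum over $\theta$ proves (b).

For $n\ge2$ we have $\varphi_{n-1,\theta}\ge\frac{n-1}n\varphi_{n,\theta}$. So (10) for $n-1$ samples gives $\mathbb E\langle h_j,Wh_j\rangle\ge\frac{n-1}n\eta\,\Gamma(W)$ for $j\le n$, and this is trivial when $n=1$. For $j>n$, (10) applies directly. Averaging over $j$,
$$A\ge(1-1/N)\,\eta\,\Gamma(W).\tag{11}$$

By Lemmas A.2 and A.1(2), followed by (11),
$$\|u\|_\Omega\le\sqrt A+C_\delta\sqrt{\frac{\kappa v}N}=\sqrt A\left(1+C_\delta\sqrt{\frac{\kappa v}{NA}}\right)\le\sqrt{A/t_*}.$$
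For $0<t\le t_*$, Proposition 3.1 now gives $\mathbb E[\Delta(\hat f,\tilde f_t)]\ge tA(2-t/t_*)\ge tA$. With (11), this proves (a). $\square$

### B.4 Proof of Corollary 3.4

Let $p$ be the density of $X_2$, and put $D=(2J+1)^d\ge(L\rho)^{-d/(2s)}$. By Bessel's inequality,
$$0\le\langle g,Wg\rangle=\frac1\Lambda\sum_{|a|_\infty\le J}\left|\int Eg(z)\,p(z)\,e^{2\pi ia\cdot z}\,dz\right|^2\le\frac1\Lambda\int(Eg)^2p^2\le\|g\|^2.$$
Parseval's identity and $p\le\Lambda$ give $\|w(\cdot,x)\|^2\le D/\Lambda$. So $w$ is a smoother with $\kappa=D/\Lambda$.

Apply (7) with $\theta=1/2$ to the features $\Lambda^{-1/2}\cos(2\pi a\cdot x_2)$ and $\Lambda^{-1/2}\sin(2\pi a\cdot x_2)$. By (8),
$$\Gamma(W)\ge\frac D{2n\Lambda}\Big(1-\frac{\rho LJ^{2s}}2\Big)\ge\frac D{4n\Lambda}.$$
Since $N-1\ge N/2$, Theorem 3.3(a) gives the first claim. The second follows from Theorem 3.3(b) and $W=EWE\preceq E$. $\square$

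### B.5 Proof of Theorem 4.1

**Preliminaries.** Here $k(x,x')=2\cdot\mathbf 1\{x=x'\}$, $W=E$ and $\kappa=D$, while $\delta\to0$ and $\rho\to0$. Put $\lambda'=\lambda/2$, which we may assume is at least $2$. Let $p_x=\mathbb P(X=x)$ and $\sigma_x^2=\operatorname{Var}(Y|X=x)$, ignoring cells with $p_x=0$.

Let $h$ be $\hat f$ or any $h_j$, and let $n_x$ count its training points at $x$. Then $h(x)$ is the sum of their labels divided by $n_x+\lambda'$. Given the covariates, its bias and variance are
$$d_h(x)=-\frac{\lambda'f^*(x)}{n_x+\lambda'},\qquad s_h(x)=\frac{n_x\sigma_x^2}{(n_x+\lambda')^2}.$$
A binomial count with $n$ or $n-1$ trials satisfies $\mathbb E[(n_x+1)^{-1}]\le(np_x)^{-1}$ and $\mathbb E[(n_x+1)^{-1}(n_x+2)^{-1}]\le(np_x)^{-2}$. Hence
$$\mathbb E[s_h(x)]\le\frac{\sigma_x^2}{np_x},\qquad\mathbb E[d_h(x)^2]\le\min\left\{\frac{\lambda'}{np_x},\frac{\lambda'^2}{(np_x)^2}\right\}.\tag{12}$$
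It follows that, uniformly over $\mathcal P_\eta$,
$$\|h-f^*\|_\Omega^2\le\frac{2D(1+\lambda')}n=o(1),\qquad\|Ed_h\|_\Omega^2\le\frac{4D^2\lambda'^2}{n^2}=o(1/n).\tag{13}$$

The features $\psi_a=\sqrt D\,\mathbf 1\{x_2=a\}$ have $\|\psi_a\|^2=1$ and $\|\psi_a\|_{\mathcal H}^2=D$. Using (7) with $\theta$ close to $1$, and then (11), we obtain uniformly
$$n\Gamma(E)\ge D-o(1),\qquad nA\ge D\eta-o(1).\tag{14}$$

**Attainment in (a).** All error terms in this step are uniform over $\mathcal P_\eta$. By (3), $\xi(0)=\xi^*+\xi(f^*)$, where
$$\xi^*=\frac1N\sum_jw(\cdot,X^{(j)})f^*(X^{(j)}),\qquad\|\xi^*\|_\Omega^2=\frac{D\|f^*\|^2}N\le\frac{D(1-\eta)}N.$$
Lemma A.2 and (13) give $\|\xi(f^*)+\zeta\|_\Omega^2=o(1/n)$. Since $\xi^*$ depends only on the covariates, conditioning on them and using (13) gives
$$\mathbb E\langle\bar u,\xi^*\rangle=\frac1N\sum_j\mathbb E\langle Ed_{h_j},\xi^*\rangle=o(1/n).$$
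Thus, for each fixed $\gamma\in(0,1)$,
$$\|u\|_\Omega^2\le(1+\gamma)\Big(A+\frac{D(1-\eta)}N\Big)+o(1/n).$$
Insert this in Proposition 3.1. The coefficient $2t_0-(1+\gamma)t_0^2$ of $A$ is positive, so (14) applies. Letting $\gamma\to0$,
$$\liminf n\inf_{\mathcal P_\eta}\mathbb E[\Delta(\hat f,\tilde f_{t_0})]\ge D\Big[2t_0\eta-t_0^2\Big(\eta+\frac{1-\eta}\tau\Big)\Big]=t_0D\eta.$$

**Converse in (a).** Consider the laws
$$\mathbb P(X_1=x_1,Y=y\mid X_2=z)=\tfrac14(1+a_zx_1+b_zx_1y).$$
Under each of them $Y$ is uniform and independent of $X_2$, and
$$f^*(x_1,z)=\frac{b_zx_1}{1+a_zx_1}=\phi_0(z)+\phi_1(z)x_1,\qquad\phi_0(z)=-\frac{a_zb_z}{1-a_z^2},\quad\phi_1(z)=\frac{b_z}{1-a_z^2}.$$
Put $b^\circ=\sqrt{1-\eta}$ and fix a small $\omega>0$. Restrict the parameters to
$$|a_z|\le\omega,\qquad(1-2\omega)b^\circ\le b_z\le(1-\omega)b^\circ.$$
These laws are strictly positive and satisfy $|f^*|\le b^\circ$, so they belong to $\mathcal P_\eta$. Give the $2D$ parameters independent priors as in Lemma A.4, not depending on $n$.

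At $(a_z,b_z)=(0,b^\circ)$, one labelled observation has Fisher information $1/(D\eta)$ for $a_z$, and the same for $b_z$. One unlabelled observation has information $1/D$ for $a_z$ and none for $b_z$. At this point, $\partial\phi_0(z)/\partial a_z=-b^\circ$ and $\partial\phi_1(z)/\partial b_z=1$. All these quantities vary by $O(\omega)$ over the support of the prior.

Write an arbitrary estimator as $\tilde f=\tilde\phi_0+\tilde\phi_1x_1$. Apply Lemma A.4 to $\phi_0(z)$ in the parameter $a_z$, and to $\phi_1(z)$ in the parameter $b_z$, each time conditionally on the other parameters. With expectations now including the prior,
$$n\,\mathbb E\big[(\tilde\phi_0-\phi_0)(z)^2\big]\ge\frac{D(1-\eta)}{1/\eta+\tau-1}-O(\omega)-o(1),$$
$$n\,\mathbb E\big[(\tilde\phi_1-\phi_1)(z)^2\big]\ge D\eta-O(\omega)-o(1).$$
The errors do not depend on the estimator, and the first fraction equals $D\eta(1-t_0)$. Because $|\mathbb E[X_1|X_2]|\le\omega$,
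$$\|\tilde f-f^*\|^2\ge\frac{1-\omega}D\sum_z\big[(\tilde\phi_0-\phi_0)(z)^2+(\tilde\phi_1-\phi_1)(z)^2\big].$$
So the prior average of $n\|\tilde f-f^*\|_\Omega^2$ is at least $D\eta(2-t_0)-O(\omega)-o(1)$.

On the support of the prior, $p_x\ge(1-\omega)/(2D)$ and $\sigma_x^2=\eta+O(\omega)$. By (12), $n\|\hat f-f^*\|_\Omega^2\le2D\eta+O(\omega)+o(1)$. An infimum over $\mathcal P_\eta$ is at most a prior average, so
$$n\sup_{\tilde f}\inf_{\mathcal P_\eta}\mathbb E[\Delta(\hat f,\tilde f)]\le t_0D\eta+O(\omega)+o(1).$$
Letting $n\to\infty$ and then $\omega\to0$ proves (a).

**Parts (b) and (c).** The lower bound in (b) follows from Theorem 3.3(b) and (14). For the upper bounds, take the law with $a_z=0$ and $b_z=b^\circ$ for all $z$, and write $\hat f=\hat\phi_0+\hat\phi_1x_1$. Then $p_x=1/(2D)$, $\sigma_x^2=\eta$ and
$$E\hat f(z)=\hat\phi_0(z)=\tfrac12\big(\hat f(1,z)+\hat f(-1,z)\big).$$
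The two summands are independent given the covariates. So (12) and (13) give $n\|\hat\phi_0\|_\Omega^2\le D\eta+o(1)$, which proves (b).

Let $\bar x(z)$ be the average of $X_1$ over the sample points with $X_2=z$, with empty averages set to zero. Then $\hat P\hat f=\hat\phi_1\,(x_1-\bar x)$. Since $\mathbb E[X_1|X_2]=0$ under this law,
$$\Delta(\hat f,\hat P\hat f)=\|\hat\phi_0\|^2-\|\hat\phi_1\bar x\|^2.$$
By (13), $\hat\phi_1(z)\to b^\circ$ in probability. By the central limit theorem, $\sqrt n\,\bar x(z)$ converges in law to $\mathcal N(0,D/\tau)$. Fatou's lemma then gives $\liminf n\|\hat\phi_1\bar x\|_\Omega^2\ge D(1-\eta)/\tau$, which proves (c). $\square$
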